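# CURVE ALIGNMENT BY MOMENTS: IDENTIFIABILITY, OPTIMAL RATES AND ADAPTATION

Claude

*Autonomous unpublished manuscript*

Alignment by moments synchronizes curves by warping time until chosen moments of the curves agree. James (2007) proved consistency assuming that the amplitudes lie in a known finite-dimensional space, that the parameters are bounded and that the model has exactly one solution. We remove these assumptions for his slope feature. For any nonconstant continuous curves of bounded variation, $K$ moments are equated by exactly one set of warps with log-polynomial derivatives of degree at most $K-2$, and these warps can be estimated consistently. For curves with Hölder smoothness $\beta$ and $k$ monotone pieces, each observed at $n$ points, the minimax rate is $k(\log n/n)^{\beta/(2\beta+1)}$. Both $k$ and the number of curves may grow with $n$. One estimator attains this rate without knowing $\beta$ or $k$ whenever $\beta\le3$, and no estimator does so over a larger range of smoothness.

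**1. Introduction.** Curves that record one process in different subjects seldom run on the same clock. Before they are averaged or compared, each must be split into an amplitude function and a warping of time. Landmark registration does this by matching peaks and troughs [Kneip and Gasser (1992)], and continuous monotone registration by moving each curve toward a target [Ramsay and Li (1998)]. James (2007) proposed a third principle. A "feature function" turns each curve into a distribution on the time axis, and the warps make the moments of these distributions agree.

His main result, Theorem 2 of that paper, is the strong consistency of a penalized least squares fit to a fixed number of curves. It requires a correctly specified finite basis for the amplitudes, two continuity conditions (A-1) and (A-2), identifiability (A-3) and a bounded parameter space (A-4). It does not say when the moment equations can be solved or when (A-3) holds, and it gives no rate.

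Rates are available for some other methods. Wang and Gasser (1997) obtained the rate $n^{-2/7}$ for dynamic time warping. The work closest to ours is that of Chakraborty and Panaretos (2021), who match the entire distribution of each curve's variation over time; see also Liu and Müller (2004). They prove identifiability, consistency and rates when the amplitude process has rank one, smoothing the data first if they are noisy. They also show that spline assumptions and roughness penalties do not secure identifiability at higher rank. For curves of smoothness $\beta$, bounding the error in the variation by that of an estimated derivative gives at best $n^{-(\beta-1)/(2\beta+1)}$ [Stone (1982)].

Our aim is to strengthen James's theorem, for his feature $I_g^{(1)}\propto|g'|$, in three ways. First, we prove that the moment equations have exactly one solution, with no condition on rank. This yields consistency without a basis for the amplitudes and without assuming (A-1)–(A-4). Second, we find the minimax rate for the warps, including its logarithmic factor and its dependence on the number of turning points. For three bounded derivatives and a bounded number of turning points it is $(\log n/n)^{3/7}$, against $n^{-2/7}$ through the derivative. Third, we determine the range of smoothness over which this rate can be attained adaptively. The results also cover unrestricted warps with all moments equated. Our estimator solves estimated moment equations exactly, in place of minimizing James's penalized criterion.

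Section 2 shows which moments a warp can produce, and Section 3 applies this to the synchronization model. The estimator and its theory are in Section 4. Section 5 discusses the scope of the results. Proofs are in the Appendix.

**2. Matching the moments of a function.** Time runs over $[0,1]$. By a *curve* we mean a nonconstant continuous function $g$ of bounded variation. Let $V_g(t)$ be its variation on $[0,t]$ and put $F_g=V_g/V_g(1)$. This is a continuous distribution function, with density $I_g^{(1)}$ when $g$ is absolutely continuous. If $g=Z\circ W$ with $W$ continuous and strictly increasing, then $Z$ is defined on $W([0,1])$ and
$$\int u^r\,dF_Z(u)=\int W^r\,dF_g,\qquad r=1,2,\ldots. \tag{1}$$

We use James's two families of warps, each with a parameter $\gamma\in\mathbb R^K$:
$$W_\gamma(t)=\gamma_0+\int_0^te^{f(s)}ds,\qquad f=\sum_{j=1}^{K-1}\gamma_jw_j, \tag{2}$$
$$W_\gamma(t)=\int_0^te^{f(s)}ds\Big/\int_0^1e^{f(s)}ds,\qquad f=\sum_{j=1}^{K}\gamma_jw_j. \tag{3}$$
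In both, $W_0$ is the identity. A set of $q$ continuous functions is a *Chebyshev system* if each nontrivial linear combination has at most $q-1$ zeros in $[0,1]$. The powers $1,t,\ldots,t^{q-1}$ are the basic example.

For $\mathbf m\in\mathbb R^K$, let $\mathcal L_{\mathbf m}$ be the linear functional on polynomials of degree at most $K$ with $1\mapsto1$ and $y^r\mapsto m_r$. Let $\mathcal M_K$ be the set of $\mathbf m$ for which $\mathcal L_{\mathbf m}$ is positive on all nonzero squares. Let $\mathcal M_K^0$ be the set for which it is positive on all nonzero polynomials that are nonnegative on $[0,1]$. These convex sets contain the moment vectors of all distributions with infinite support, on the line and on $[0,1]$ respectively.

THEOREM 1. *Let $F$ be a continuous distribution function on $[0,1]$, let $K\ge2$, and put $M_F(\gamma)=(\int W_\gamma^r\,dF)_{r=1}^K$.*

(a) *For the warps* (2), *if $w_1,\ldots,w_{K-1}$ is a Chebyshev system, then $M_F$ is a diffeomorphism of $\mathbb R^K$ onto $\mathcal M_K$.*

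(b) *For the warps* (3), *if $1,w_1,\ldots,w_K$ is a Chebyshev system, then $M_F$ is a diffeomorphism of $\mathbb R^K$ onto $\mathcal M_K^0$.*

(c) *Suppose that the system in* (a) *or* (b) *is instead a basis for the continuous splines of a given degree and knots, and that $F$ gives mass to each knot interval. Then $M_F$ is one-to-one and its derivative is everywhere nonsingular.*

With $K=2$ and $w_1=1$, part (a) says that a linear warp can produce any mean and positive variance, as follows from James's Theorem 1. The result extends this to any number of moments. Transformations of a normal variable that match four moments go back to Johnson (1949) and Fleishman (1978). Our proof counts sign changes in the manner of Karlin and Studden (1966). It then shows that the map is proper, a strategy used for other moment maps by Byrnes and Lindquist (2006).

Since the derivative is nonsingular, the squared distance from $M_F(\gamma)$ to a target has no stationary point other than the solution.

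**3. A synchronization model for arbitrary curves.** We observe
$$Y_{ij}=g_i(j/n)+\varepsilon_{ij},\qquad g_i=Z_i\circ W_i,\qquad i\le N,\ j\le n. \tag{4}$$
Within each curve the errors are independent, with mean zero and variance at most a known $\sigma^2>0$. Write $F_i=F_{g_i}$, and let $\mu_g^{(1)}$ be the mean and $\mu_g^{(r)}$, $r\ge2$, the central moments of $F_g$. James's moment condition is
$$\mu_{Z_i}^{(r)}=\bar\mu^{(r)}:=\frac1N\sum_{i'=1}^N\mu_{g_{i'}}^{(r)},\qquad i\le N,\ r\le K. \tag{5}$$
The right side is unknown. It consists of the mean and central moments of
$$\bar F(u)=\frac1N\sum_{i=1}^NF_i\bigl(u-\bar\mu^{(1)}+\mu_{g_i}^{(1)}\bigr),$$
which is a continuous distribution function on $[-1,2]$. Its moment vector therefore lies in $\mathcal M_K$, and (1) and Theorem 1(a) give the following.

COROLLARY 1. *For the warps* (2) *with a Chebyshev basis, any curves $g_1,\ldots,g_N$ have exactly one representation $g_i=Z_i\circ W_{\gamma_i}$ satisfying* (5).

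So the model can be neither misspecified nor unidentified. This is compatible with the counterexamples of Chakraborty and Panaretos (2021), because (5) constrains each amplitude function separately. From now on, finite $K$ refers to the setting of Corollary 1.

We also allow $K=\infty$, with arbitrary nondecreasing warps. A compactly supported distribution is determined by its moments, so (5) then forces
$$W_i=\bar Q\circ F_i\qquad F_i\text{-almost everywhere}, \tag{6}$$
where $\bar Q$ is the quantile function of $\bar F$. These warps are continuous and strictly increasing if no curve is constant on an interval. They are the warps of Chakraborty and Panaretos, apart from the convention fixing the common time scale.

**4. Curve alignment.** The warps depend on the curves only through the functions $V_{g_i}$, so we estimate those.

4.1. *Estimating the variation.* Consider one curve and drop the index $i$. Fix $A>0$ and a degree $p\ge0$. Divide the design points into $d=\lceil8(A+4)\log n\rceil$ classes according to $j$ modulo $d$. Taking medians over classes protects against heavy tails [Nemirovsky and Yudin (1983)].

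We first need a fitted curve. Let $b$ be a dyadic bandwidth in $[C_0d/n,1/2]$ and let $t\in\{0,1/n,\ldots,1\}$. In each class, fit a polynomial of degree $p$ by least squares on $[t,t+b]$ if $t\le1/2$, and on $[t-b,t]$ otherwise. Let $\tilde g_b(t)$ be the median of the fitted values at $t$, and put $s_b=C_1\sigma\{d/(nb)\}^{1/2}$. Here $C_0$ and $C_1$ are large constants depending only on $p$.

Following Lepski (1990) and Goldenshluger and Nemirovski (1997), take the largest $b$ for which the intervals $\tilde g_{b'}(t)\pm2s_{b'}$, $b'\le b$, have a common point. Let $\tilde g(t)$ be the midpoint of their intersection, and interpolate linearly in $t$.

The variation of $\tilde g$ includes spurious oscillations, so we limit the number of increments. For any function $g$ define
$$V_g^{[l]}(t)=\max_{0\le x_0\le\cdots\le x_l\le t}\ \sum_{j=1}^l|g(x_j)-g(x_{j-1})|.$$

We also use a lower confidence bound, in the spirit of Donoho (1988) and Davies and Kovac (2001). A *window* $I$ is a set of at least $d$ consecutive design points. Let $\tilde Y_I$ be the median of the $d$ class means in $I$, and let $\tau_I=3\sigma(d/|I|)^{1/2}$. Define
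$$\underline V(t)=\max\sum_{j=1}^{q}\bigl(|\tilde Y_{I_j}-\tilde Y_{I_{j-1}}|-\tau_{I_j}-\tau_{I_{j-1}}\bigr), \tag{7}$$
where the maximum is over all $q$ and disjoint windows $I_0<\cdots<I_q$ in $[0,t]$, the empty sum included.

Given an integer $l\ge1$, the procedure is as follows.

1. At $t=0,1/n,\ldots,1$, let $\hat V(t)$ be the point of $[\underline V(t),\underline V(t)+1/\log n]$ nearest to $V_{\tilde g}^{[l]}(t)$. Interpolate linearly and put $\hat F=\hat V/\hat V(1)$, or $\hat F(t)=t$ if $\hat V(1)=0$.
2. Solve (5), or use (6), with each $F_i$ replaced by $\hat F_i$. This gives $\hat W_i$ and, for finite $K$, $\hat\gamma_i$.
3. For finite $K$, put $\hat Z_i=\tilde g_i\circ\hat W_i^{-1}$.

Each $\hat F_i$ is a continuous distribution function, so step 2 always has a unique solution.

4.2. *Asymptotic theory.* We measure the error by
$$L_n=\max_{i\le N}\|\hat\gamma_i-\gamma_i\|\quad(K<\infty),\qquad L_n=\max_{i\le N}\int|\hat W_i-W_i|\,dF_i\quad(K=\infty).$$
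Extend $Z_i$ and $\hat Z_i$ as constants beyond their domains.

THEOREM 2. *For any fixed curves $g_1,\ldots,g_N$, any $2\le K\le\infty$ and any rule for choosing $l$, we have $L_n\to0$ almost surely. For finite $K$, also $\|\hat Z_i-Z_i\|_\infty\to0$ almost surely.*

Suppose, as James does, that $Z_i=\mathbf z^T\boldsymbol\theta_i$, with $\mathbf z$ continuous and linearly independent on the range of $W_i$. Then the least squares projection of $\hat Z_i$ onto $\mathbf z$ over the range of $\hat W_i$ gives $\hat{\boldsymbol\theta}_i\to\boldsymbol\theta_i$. Thus all of his parameters are estimated consistently.

For rates, fix $B,\kappa>0$. Let $H(\beta,B)$ consist of the functions whose derivatives of orders $1,\ldots,\ell=\lceil\beta\rceil-1$ are bounded by $B$ and which satisfy $|g^{(\ell)}(t)-g^{(\ell)}(s)|\le B|t-s|^{\beta-\ell}$. Let $\mathcal G(\beta,k)$ be the set of $g\in H(\beta,B)$ that are monotone on each of at most $k$ intervals covering $[0,1]$ and satisfy
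$$V_g(1)\ge\kappa,\qquad|V_g(t)-V_g(s)|\le B|t-s|^{\beta\wedge1}.$$
The last condition is automatic for $\beta\ge1$. Put
$$h=(\log n/n)^{1/(2\beta+1)},\qquad\delta_n=\delta_n(\beta)=h^\beta,$$
and consider, for a fixed $\vartheta$, the range
$$2\le N\le n^A,\qquad3\le k\le n^\vartheta,\qquad0<\vartheta<\frac{\beta\wedge1}{2\beta+1}. \tag{8}$$

THEOREM 3. *Let $\beta>0$ and $2\le K\le\infty$. There are constants $c,C>0$, free of $n$, $N$ and $k$, such that the following hold for all large $n$ throughout* (8). *The suprema are over $g_1,\ldots,g_N\in\mathcal G(\beta,k)$.*

(a) *With $l=k$ and $p\ge\beta-1$, the estimator satisfies*
$$\sup P(L_n>Ck\delta_n)\le2n^{-2}. \tag{9}$$

(b) *If all errors are independent $N(0,\sigma^2)$, and $\kappa/B$ is below a constant depending on $\beta$, then every estimator satisfies*
$$\sup P(L_n\ge ck\delta_n)\ge c.$$

The lower bound uses priors with matching moments, a method developed by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For sparse normal means, rates for nonsmooth functionals change form when the sparsity passes the square root of the dimension [Collier, Comminges and Tsybakov (2020)]. No such change occurs here, because a few dips can be concealed among many monotone steps.

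4.3. *Selection of the number of increments.* Theorem 3(a) uses $k$, but needs only an upper bound on $\beta$. Conversely, if $\beta$ and $B$ are known, then $k$ is not needed. Indeed, given a bound $\|\tilde g-g\|_\infty\le\epsilon$, the quantity $\max_{l\ge0}\{V_{\tilde g}^{[l]}-2l\epsilon\}$ lies between $V_g-4k\epsilon$ and $V_g$. It is a form of truncated variation [Łochowski and Miłoś (2013)].

When neither is known, we count the changes of direction that the data can certify, as in Dümbgen and Spokoiny (2001). For each curve, let $\hat k$ be the largest $q\ge0$ for which there are disjoint windows $I_0<\cdots<I_q$ such that the differences $\tilde Y_{I_j}-\tilde Y_{I_{j-1}}$ alternate in sign and every term in (7) is positive.

THEOREM 4. (a) *With $p=2$ and $l=\hat k+2$, the estimator satisfies* (9) *for every $\beta\le3$. It does not use $\beta$, $B$, $\kappa$ or $k$.*

(b) *Let $\beta>3$ and assume the conditions of Theorem* 3(b). *There are $\beta'\in(3,\beta)$, $\vartheta$ as in* (8) *and $\zeta>0$ such that, for large $n$, every estimator satisfies at least one of*
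$$\sup_{\mathcal G(\beta',3)}P\{L_n\ge n^\zeta\delta_n(\beta')\}\ge\tfrac14,\qquad\sup_{\mathcal G(\beta,n^\vartheta)}P\{L_n\ge n^{\zeta}n^\vartheta\delta_n(\beta)\}\ge\tfrac14.$$

Hence simultaneous adaptation to $k$ and to $\beta\in(0,\beta_+]$ is possible if and only if $\beta_+\le3$. Up to smoothness three, a dip much deeper than $\delta_n$ must be wider than $h$, so local averages reveal it. A smoother curve can have narrow dips shaped like $t^3-v^2t$, and these can be confused with a rougher monotone curve.

**5. Discussion.** For the slope feature, identifiability is a property of the warping family and need not be assumed of the data. By Theorem 1(b), our results and proofs carry over to the warps (3) if ordinary moments replace central moments in (5). By Theorem 1(c), Theorem 2 also holds for the B-spline warps that James uses, provided (5) has a solution and no curve is constant on a knot interval. In that case step 2 is solvable for all large $n$, by the local argument in Lemma A.1. If a model imposes further features alongside (5), uniqueness and the upper bounds are unaffected.

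Some questions remain. James's theorem allows arbitrary features once identifiability is assumed, whereas our argument rests on (1), which his other features do not satisfy under nonlinear warps. Our lower bounds concern nonparametric amplitudes, and do not exclude faster rates under a correct finite basis. Finally, at the upper end of the range for $\vartheta$, the quantity $k\delta_n$ reaches, up to logarithms, the rate for estimating $g'$ when $\beta>1$ and a constant when $\beta\le1$. We have not treated this boundary.

## APPENDIX

Below, $c$ and $C$ denote positive constants free of $n$, $N$ and $k$, and $n$ is large.

**A.1. Proof of Theorem 1.** We use two classical facts. A nonzero element of a $q$-dimensional Chebyshev or spline space has at most $q-1$ sign changes [for splines, de Boor (2001), Chapter XI]. In the Chebyshev case it has at most $q-1$ zeros even when interior zeros without a sign change are counted twice [Karlin and Studden (1966), Chapter I, Section 4].

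A.1.1. *Injectivity and the derivative.* For injectivity, let $W,W^*$ have distinct parameters and put $U=W-W^*$. For nonsingularity, let $W^*=W$ and let $U$ be the derivative of $W_\gamma$ in a nonzero direction. For a polynomial $P$ put
$$\Pi(t)=\int_0^1P'\{sW(t)+(1-s)W^*(t)\}\,ds.$$
Then $\int U\Pi\,dF$ is the difference, or the directional derivative, of $\int P(W)\,dF$. It suffices to make it positive for some $P$ of degree at most $K$.

For (2), either $U$ is a nonzero constant, and $P(y)=\pm y$ will do, or $U'$ has pointwise the sign of a nonzero $S$ in the span of $w_1,\ldots,w_{K-1}$. Then $U'$ has at most $K-2$ sign changes and $U$ has at most $K-1$. For (3), $U'$ has the sign of a nonzero $S$ in the span of $1,w_1,\ldots,w_K$, and so has at most $K$ sign changes. As $U(0)=U(1)=0$, the mean value theorem again leaves $U$ at most $K-1$.

Choose a zero of $U$ between each two successive runs of opposite sign. This gives $z_1<\cdots<z_q$, $q\le K-1$, with $\pm U(t)\prod_j(t-z_j)\ge0$ for all $t$. With the same sign, take $P'(y)=\pm\prod_j\{y-W(z_j)\}$. Each function $sW+(1-s)W^*$ is strictly increasing and equals $W(z_j)$ at $z_j$. So $\Pi(t)$ has the sign of $\pm\prod_j(t-z_j)$, and $U\Pi>0$ wherever $U\ne0$.

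In the Chebyshev case, $U$ has finitely many zeros by Rolle's theorem. In the spline case the same holds on any knot interval where $S\not\equiv0$. As $F$ has no atoms, $\int U\Pi\,dF>0$.

This proves (c). In (a) and (b), it shows that $M_F$ is a diffeomorphism onto an open set contained in $\mathcal M_K$ or $\mathcal M_K^0$. Those sets are connected, so it remains to show that the image is relatively closed. Suppose that $M_F(\gamma_\nu)\to\mathbf m$ in the relevant set, and write $W_\nu,f_\nu$ for the corresponding functions. We show that $\gamma_\nu$ has a bounded subsequence, passing to subsequences freely.

A.1.2. *The warps* (2). Let $[a,b]$ be the smallest interval carrying $F$. By monotonicity,
$$W_\nu(t)^2\min\{F(t),1-F(t)\}\le\int W_\nu^2\,dF,$$
so $W_\nu(t)$ is bounded for each $t\in(a,b)$. If $f_\nu$ is bounded, then so is $\gamma_\nu$.

Otherwise $\|f_\nu\|_\infty\to\infty$ and $f_\nu/\|f_\nu\|_\infty\to S\not\equiv0$ uniformly. We have $S\le0$ on $[a,b]$, since otherwise an increment of $W_\nu$ inside $(a,b)$ would diverge. Let $S$ have $q$ zeros in $(a,b)$ and $e$ zeros in $\{a,b\}$. The system is Chebyshev on $[a,b]$, so $2q+e\le K-2$.

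Away from these zeros, $W_\nu'\to0$ locally uniformly on $[a,b]$. Thus $W_\nu$ tends to constants $y_0,\ldots,y_q$ on the $q+1$ remaining intervals. With $P(y)=\prod_j(y-y_j)^2$, of degree $2q+2\le K$, we have $P(W_\nu)\to0$ $F$-almost everywhere. This sequence is uniformly integrable in each of the three cases:

- If $e=0$, then $W_\nu$ is uniformly bounded on $[a,b]$.
- If $e=1$, then $W_\nu$ is uniformly bounded on one side. Its moment of order $2q+3\le K$ is bounded, and hence so is its absolute moment of that order.
- If $e=2$, then its moment of even order $2q+4\le K$ is bounded.

Therefore $\mathcal L_{\mathbf m}(P)=\lim\int P(W_\nu)\,dF=0$, contradicting $\mathbf m\in\mathcal M_K$.

A.1.3. *The warps* (3). Subtract a constant so that $\max f_\nu=0$. If $\gamma_\nu$ diverges, then $\|f_\nu\|_\infty\to\infty$ and $f_\nu/\|f_\nu\|_\infty\to S\not\equiv0$ with $\max S=0$. Let $S$ have $q$ zeros in $(0,1)$ and $e$ at the ends, so that $1\le2q+e\le K$. For each $\eta>0$ we have $\int e^{f_\nu}\ge c_\eta\exp(-\eta\|f_\nu\|_\infty)$. Hence $W_\nu'\to0$ locally uniformly away from the zeros, and $W_\nu$ again tends to constants $y_0,\ldots,y_q$.

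If $S(0)<0$, then $y_0=0$, and we replace the factor $(y-y_0)^2$ of $P$ by $y$. If $S(1)<0$, then $y_q=1$, and we replace $(y-y_q)^2$ by $1-y$. The resulting $P$ is nonnegative on $[0,1]$ and has degree $2q+e\le K$. Bounded convergence gives $\mathcal L_{\mathbf m}(P)=0$, contradicting $\mathbf m\in\mathcal M_K^0$. ∎

**A.2. Proof of Theorem 2.** Two lemmas are needed.

LEMMA A.1. *Let $\mathcal F$ be a set of continuous distribution functions on $[0,1]$ that is compact in the supremum norm. There are $C,\epsilon_0>0$ such that $L_n\le C\epsilon$ whenever all $F_i\in\mathcal F$ and $\epsilon=\max_i\|\hat F_i-F_i\|_\infty\le\epsilon_0$.*

*Proof.* Let $K<\infty$. The vector $(\bar\mu^{(r)})$ lies in the convex hull of the corresponding vectors for $\mathcal F$, which is compact. Ordinary moments are polynomials in these vectors. So the moment vector $\mathbf m$ of $\bar F$ lies in a compact set $\mathcal K\subset\mathcal M_K$ free of $N$, and its estimate is within $C\epsilon$ of it.

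The expression $\int W_\gamma^r\,dF=W_\gamma(1)^r-\int F\,d(W_\gamma^r)$ is smooth in $(\gamma,F)\in\mathbb R^K\times C[0,1]$. By Theorem 1 and the implicit function theorem, $M_F(\gamma)=\mathbf m$ has a solution that is Lipschitz in $(F,\mathbf m)$ near each point of $\mathcal F\times\mathcal K$. By uniqueness, it is the solution used in step 2. Compactness makes the radius and the Lipschitz constant uniform.

Let $K=\infty$. Each mean is estimated to within $\epsilon$, so the estimate of $\bar F(u)$ lies between $\bar F(u-2\epsilon)-\epsilon$ and $\bar F(u+2\epsilon)+\epsilon$. If $y=F_i(t)\in(2\epsilon,1-2\epsilon)$, it follows that
$$|\hat W_i(t)-W_i(t)|\le\bar Q(y+2\epsilon)-\bar Q(y-2\epsilon)+2\epsilon.$$
Under $F_i$ the variable $y$ is uniform, and all warps take values in $[-1,2]$. Integration gives $L_n\le26\epsilon$. ∎

LEMMA A.2. *For each curve $g$, the following hold on an event of probability at least $1-2n^{-A-2}$.*

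(i) *For every window $I$ there is a point $x_I$ in its convex hull with $|\tilde Y_I-g(x_I)|\le\tau_I$. Consequently $\underline V\le V_g$.*

(ii) *$\|\tilde g-g\|_\infty$ is bounded by a deterministic sequence tending to zero. The bound is $C\delta_n$ if $g\in H(\beta,B)$ and $\beta\le p+1$.*

*Proof.* Rescale the fitting interval to unit length. The normalized Gram matrix of a polynomial fit is then a Riemann sum, of mesh $d/(nb)$, for a positive definite matrix. So for large $C_0$ the fitted value is a linear combination of $O(nb/d)$ observations with weights $O(d/(nb))$. For large $C_1$ its standard deviation is at most $s_b/2$. The weights reproduce polynomials of degree $p$. Hence the bias is at most $C\omega_g(b)$, where $\omega_g$ is the modulus of continuity, and at most $CBb^\beta$ in the Hölder case. Similarly, a class mean in $I$ has standard deviation at most $\tau_I/2$, and its expectation lies between the extremes of $g$ on $I$.

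By Chebyshev's inequality, the random error in a class exceeds $s_b$, or $\tau_I$, with probability at most $1/4$. By Hoeffding's inequality, this occurs in half or more of the classes with probability at most $e^{-d/8}\le n^{-A-4}$. There are at most $2n^2$ windows and pairs $(b,t)$. Take the event on which none of them fails. Part (i) then follows from the intermediate value theorem.

For (ii), let $b^*$ be the largest bandwidth whose bias bound is at most $s_b$. Every interval $\tilde g_b(t)\pm2s_b$ with $b\le b^*$ contains $g(t)$, so $|\tilde g(t)-g(t)|\le4s_{b^*}$ on the grid. For continuous $g$ we have $nb^*/d\to\infty$, and thus $s_{b^*}\to0$. In the Hölder case $b^*\asymp h$ and $s_{b^*}\le C\delta_n$. Interpolation adds at most $\omega_g(1/n)$, which in that case is at most $B\delta_n$. ∎

By the Borel–Cantelli lemma, these events almost surely hold for all $N$ curves and all large $n$. Fix $t$ and a partition of $[0,t]$. Placing windows of length $n^{-1/2}$ at its points shows that $\liminf\underline V(t)$ is at least the variation along that partition. With (i), this gives $\underline V(t)\to V_g(t)$. The convergence is uniform, because the functions are monotone and the limit is continuous.

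Step 1 now gives $\hat F_i\to F_i$ uniformly. Lemma A.1, with $\mathcal F=\{F_1,\ldots,F_N\}$, gives $L_n\to0$. For finite $K$ the inverse warps, extended as constants, also converge uniformly. Part (ii) and the uniform continuity of $g_i$ then give $\hat Z_i\to Z_i$ uniformly. ∎

**A.3. Proofs of Theorems 3(a) and 4(a).** The next lemma discards small oscillations.

LEMMA A.3. *Let $g$ be a curve with at most $k$ monotone pieces, and let $t\in[0,1]$ and $\eta>0$. There are $x_0<\cdots<x_q$ in $[0,t]$, with $0\le q\le k$, such that the increments $g(x_j)-g(x_{j-1})$ alternate in sign, exceed $\eta$ in absolute value, and have absolute sum at least $V_g(t)-k\eta$. For $0<j<q$, the point $x_j$ maximizes or minimizes $g$ on $[x_{j-1},x_{j+1}]$.*

*Proof.* Maximize $\sum_{j=1}^q\{|g(x_j)-g(x_{j-1})|-\eta\}$ over $q$ and the points, taking $q$ as small as possible. The ends of the monotone pieces show that the maximum is at least $V_g(t)-k\eta$.

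Successive increments of the same weak sign could be merged at a gain, so the signs alternate. An end increment of size at most $\eta$ could be dropped without loss. An inner one could be removed with both its endpoints, losing at most $2\eta$ and saving $2\eta$. So all increments exceed $\eta$, and alternation gives $q\le k$. An inner point that was not an extremum could be moved at a gain. ∎

Let $g\in\mathcal G(\beta,k)$ and work on the event of Lemma A.2. A window with at least $nh-1$ points has $\tau_I\le C\delta_n$.

Apply Lemma A.3 with $\eta=4Bh^{\beta\wedge1}$, so that its points are more than $4h$ apart. If $q\ge1$, use in (7) the design points of $[0,t]$ within $h$ of each $x_j$. If $q=0$, use the empty sum. In either case,
$$0\le V_g(t)-\underline V(t)\le Ckh^{\beta\wedge1}\le1/\log n,$$
the last inequality by (8). The projection in step 1 therefore cannot increase the error, and interpolation adds at most $B\delta_n$. Moreover,
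$$|V_{\tilde g}^{[l]}-V_g^{[l]}|\le2l\|\tilde g-g\|_\infty\le Cl\delta_n. \tag{10}$$

Since $V_g^{[k]}=V_g$, the choice $l=k$ gives $\|\hat F-F_g\|_\infty\le Ck\delta_n$. All the $F_g$ lie in the compact set of distribution functions with Hölder exponent $\beta\wedge1$ and constant $B/\kappa$. Lemma A.1 and a union bound over the curves prove Theorem 3(a).

Now let $\beta\le3$. By Lemma A.2(i), the windows defining $\hat k$ yield $\hat k$ strictly alternating increments of $g$. Hence $\hat k\le k$.

For a lower bound on $\hat k$, apply Lemma A.3 with $\eta=C_2\delta_n$, where $C_2$ is large. Let $x<y$ be successive inner points and put $a=|g(y)-g(x)|>\eta$. We claim that
$$a\le B(y-x)^\beta.$$
For $\beta\le1$ this is the Hölder condition. For $\beta>1$ we have $g'(x)=g'(y)=0$, which gives the claim when $\beta\le2$. When $2<\beta\le3$, Rolle's theorem provides a zero of $g''$ in $(x,y)$. Then $|g''|\le B(y-x)^{\beta-2}$ on $[x,y]$, and the claim follows again. In particular, $y-x>4h$.

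Write $g(x+u)=g(x)+\lambda u^2+R(u)$, where $|R(u)|\le B|u|^\beta$ and $\lambda=0$ if $\beta\le2$. On $[x,y]$ the curve stays between $g(x)$ and $g(y)$. Taking $u=4h$ therefore gives $16|\lambda|h^2\le a+4^\beta B\delta_n\le2a$. It follows that
$$|g(x+u)-g(x)|\le a/8+B\delta_n\le a/4,\qquad|u|\le h,$$
and the same holds at $y$.

Take as windows the design points within $h$ of each inner point. They are disjoint. For the windows $I,I'$ at $x,y$, the difference $\tilde Y_{I'}-\tilde Y_I$ has the sign of $g(y)-g(x)$ and size at least $a/2-\tau_I-\tau_{I'}>\tau_I+\tau_{I'}$. Thus $\hat k\ge q-2$, and
$$V_g(t)-C_2k\delta_n\le V_g^{[\hat k+2]}(t)\le V_g(t).$$
Combining this with (10) for $l=\hat k+2\le k+2$, we conclude as before. ∎

**A.4. Proofs of Theorems 3(b) and 4(b).** Fix a smooth $g_0\in H(\beta,B/2)$ with $g_0'>0$ on $[0,1/2)$ and $g_0'=0$ on $[1/2,1]$. For small $\kappa/B$ we may assume that $V_{g_0}(1)\ge\kappa$. Write $F_0=F_{g_0}$, with mean $\mu_0<1/2$. We take $g_2=\cdots=g_N=g_0$ and vary only the first curve.

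The distance between two sets of warps will mean $\max_{i\le2}\|\gamma_i-\gamma_i^*\|$ for finite $K$, and $\max_{i\le2}\int|W_i-W_i^*|\,dF_0$ for $K=\infty$. In our constructions $dF_1\ge dF_0/2$, so $L_n$ is at least half the distance between the estimate and the truth.

LEMMA A.4. *Let the curves $g$ and $g^*$, depending on $n$, equal $g_0$ on $[0,1/2]$ and have variation $o(1)$ on $[1/2,1]$. Let $D(t)$ be the variation of $g^*$ on $[t,1]$ minus that of $g$. Suppose that $\Delta=D(1/2)>0$ and $\int_{1/2}^1\max(-D,0)\,dt=o(\Delta)$. Then the warps for $g_1=g$ and for $g_1=g^*$ are at distance at least $c\Delta$.*

*Proof.* Let $K<\infty$ and put $u=W_1-\int W_2\,dF_0$, with $u^*$ defined likewise. Equality of first moments gives $\int u\,dV_g=\int u^*\,dV_{g^*}=0$. Since $F_g\to F_0$, Lemma A.1 shows that $\gamma_1,\gamma_2\to0$ uniformly in $N$. Hence $u(t)\to t-\mu_0$ in $C^1$, and the same holds for $u^*$. Integration by parts gives
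$$\int(u-u^*)\,dV_{g^*}=\int u\,d(V_{g^*}-V_g)=u(\tfrac12)\Delta+\int_{1/2}^1Du'\,dt\ge c\Delta.$$
The left side is at most a constant times the distance.

Let $K=\infty$. On $[0,1/2]$ we have $F_g=aF_0$ and $F_{g^*}=a^*F_0$, where $a,a^*\to1$ and $a-a^*\ge c\Delta$. Put $\Psi(x)=x^{-1}\int_0^x\bar Q$, and define $\Psi^*$ likewise. Since $\bar F\to F_0$, we have $\Psi'=(\bar Q-\Psi)/x\ge1/2-\mu_0-o(1)$ almost everywhere on $[a^*,a]$. By (6),
$$\begin{aligned}c\Delta\le\Psi(a)-\Psi(a^*)&\le|\Psi(a)-\Psi^*(a^*)|+|\Psi^*(a^*)-\Psi(a^*)|\\&\le\int|W_1-W_1^*|\,dF_0+\frac1{a^*}\int|W_2-W_2^*|\,dF_0.\qquad∎\end{aligned}$$

A.4.1. *Proof of Theorem* 3(b). Choose $\vartheta'$ strictly between $\vartheta$ and $(\beta\wedge1)/(2\beta+1)$. Let $M=\lceil n^{\vartheta'}\rceil$, so that $Mh^{\beta\wedge1}\to0$. The cells $[x_j,x_j+h]$, with $x_j=1/2+(j-1)/(2M)$ and $j\le M$, are disjoint. Take smooth $\chi_1,\chi_2\ge0$, each of integral $1/2$, supported in $(0,1/2)$ and $(1/2,1)$ respectively. For $\xi\in[0,2]^M$ define $g_\xi$ by $g_\xi(0)=g_0(0)$ and
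$$g_\xi'(t)=g_0'(t)+c_0h^{\beta-1}\sum_{j=1}^M\{(1+\xi_j)\chi_1+(1-\xi_j)\chi_2\}\Bigl(\frac{t-x_j}h\Bigr).$$

The net rise over each cell is $c_0\delta_n$, so $\xi_j$ affects only the observations in cell $j$. If $\xi_j\le1$, the curve is monotone on that cell. If $\xi_j=2$, it has one dip there and variation $2c_0\delta_n$.

For small $c_0$, the smoothness and variation conditions of $\mathcal G(\beta,k)$ hold. For $\beta\ge1$ this follows by scaling. For $\beta<1$, the cells contribute variation at most $Cc_0\min\{h^{\beta-1}x,\delta_n(1+Mx)\}\le Cc_0x^\beta$ to an interval of length $x$.

We next construct two priors. Put
$$k_0=\lfloor(k-1)/2\rfloor,\qquad\epsilon=k_0/(2M),\qquad J=\lfloor(\vartheta'-\vartheta)\log n/\log(4e)\rfloor.$$
Lagrange interpolation gives $P(2)=\sum_{r=0}^Ja_rP(r/J)$ for polynomials of degree at most $J$, where $|a_r|\le(2J)^J/\{r!(J-r)!\}$. Hence $\epsilon\sum|a_r|\le\epsilon(4e)^J\le1$. Writing $\langle x\rangle$ for a unit mass at $x$, define
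$$\pi_0=\Bigl(1-\epsilon\sum_ra_r^+\Bigr)\langle0\rangle+\epsilon\sum_ra_r^+\langle r/J\rangle,\qquad\pi_1=\pi_0+\epsilon\Bigl(\langle2\rangle-\sum_ra_r\langle r/J\rangle\Bigr).$$
These are probability measures with the same first $J$ moments. The first is carried by $[0,1]$. The second has mass $\epsilon$ at $2$ and the rest on $[0,1]$.

Let $P_0$ and $P_1$ be the laws of the data when the $\xi_j$ are drawn independently from $\pi_0$ and $\pi_1$. In one cell, let $R_x$ be the likelihood ratio of $\xi_j=x$ to $\xi_j=0$. Under $\xi_j=0$ we have $E(R_xR_y)=e^{\Lambda xy}$, where $\Lambda\le Cc_0^2\delta_n^2nh=Cc_0^2\log n$. By the Cauchy–Schwarz inequality, the squared $L^1$ distance between the two mixtures in this cell is at most
$$\sum_{r>J}\frac{\Lambda^r}{r!}\Bigl\{\int x^r\,d(\pi_1-\pi_0)\Bigr\}^2\le\sum_{r>J}\Bigl(\frac{4e\Lambda}J\Bigr)^r\le n^{-4},$$
provided $c_0$ is small. The cells are independent, so the total variation distance between $P_0$ and $P_1$ is at most $Mn^{-2}\to0$.

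Under the first prior, $g_\xi$ is monotone. Under the second, the number $X$ of dips is binomial with mean $k_0/2$. The event $k_0/4\le X\le k_0$ has probability at least an absolute constant $c_1>0$. This follows from Chebyshev's inequality when $k_0\ge16$, and from the Poisson limit of $P(X=k_0)$ otherwise. On this event the curve has at most $2X+1\le k$ monotone pieces.

Compare such a curve with any curve from the first prior. In Lemma A.4 we have $\Delta=c_0\delta_nX\ge ck\delta_n$. Also $D\ge0$ off the cells, and $D\ge-c_0\delta_n$ on the cells, whose total length is $Mh=o(1)$. So the two sets of warps are at distance at least $2c_2k\delta_n$ for some $c_2>0$.

Suppose an estimator is at distance $c_2k\delta_n$ or more from the truth with probability at most $\rho$, uniformly over the class. Let $E$ be the event that it is at least that far from every set of warps arising under the first prior. Then $P_0(E)\le\rho$ and $P_1(E)\ge c_1(1-\rho)$. Hence $\rho\ge c_1/2-o(1)$. ∎

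A.4.2. *Proof of Theorem* 4(b). For small $\vartheta>0$ put
$$\alpha=\{1-(2\beta-7)\vartheta\}/7,\qquad\beta'=3+(\beta-3)\vartheta/\alpha.$$
As $\vartheta\to0$, we have $\alpha\to1/7$ and $\beta'\downarrow3$. Since $3/7<\beta/(2\beta+1)$, we can fix $\vartheta$ satisfying (8) with $\vartheta<\alpha<1$, $\beta'<\beta$ and $\alpha\beta'<\beta/(2\beta+1)$. Set
$$M=\lfloor(n^\vartheta-1)/2\rfloor,\qquad b=1/(2M),\qquad v=n^{-\alpha},\qquad a=b^{\beta-3}v^3.$$
Then $v=o(b)$, $a\asymp v^{\beta'}$ and $nMa^2v\asymp1$.

Divide $[1/2,1]$ into $M$ cells of length $b$, with centers $x_j$. Take a smooth $\chi\ge0$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Take a smooth $\psi$ supported in $(-4,4)$ with $\psi'(u)\ge1-u^2$ everywhere. For instance, $\psi'$ may equal one on $[-1,1]$, lie in $[0,1]$ on $[-2,2]$, lie in $[-3,0]$ elsewhere and integrate to zero. Define $g^*(0)=g_0(0)$ and
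$$(g^*)'(t)=g_0'(t)+c_0b^{\beta-3}\sum_j\chi\Bigl(\frac{t-x_j}b\Bigr)\{(t-x_j)^2-v^2\},$$
$$g(t)=g^*(t)+c_0a\sum_j\psi\Bigl(\frac{t-x_j}v\Bigr).$$

For small $c_0$, scaling gives $g^*\in H(\beta,3B/4)\subset H(\beta',3B/4)$. This curve has $M$ dips, so $g^*\in\mathcal G(\beta,n^\vartheta)$. The choice of $\psi$ makes $g$ nondecreasing, and $a\asymp v^{\beta'}$ gives $g\in\mathcal G(\beta',3)$.

The curves differ only on the intervals $|t-x_j|<4v$, whose total length is $o(1)$. On each of these, both have variation $O(a)$, and that of $g^*$ is larger by $8c_0a/3$. By Lemma A.4, the two sets of warps are at distance at least $cMa$.

The Kullback–Leibler divergence between the two laws of the data is at most $Cc_0^2nMa^2v\le Cc_0^2$. For small $c_0$ their total variation distance is thus at most $1/2$. So every estimator has $L_n\ge cMa$ with probability at least $1/4$ under one of them.

It remains to compare $Ma$ with the two rates. First, $Ma\asymp n^{\vartheta-\alpha\beta'}$ exceeds $n^\vartheta\delta_n(\beta)$ by a positive power of $n$. Second, $nMv^{2\beta'+1}\asymp1$ gives
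$$Ma\asymp M(nM)^{-\beta'/(2\beta'+1)}\ge M^{1/2}n^{-\beta'/(2\beta'+1)},$$
which exceeds $\delta_n(\beta')$ by a positive power of $n$. ∎
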